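# Local Computation on Lattices of Closed Sets: A PSPACE-Complete Problem with Five Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shafer (1991) gave axioms, on an arbitrary lattice of domains, under which a marginal of a product can be computed within small domains whenever there is a hypertree cover by small domains. We ask whether this condition can be improved to one that is both necessary and sufficient and is still easy to verify. Unless NP = PSPACE, it cannot. For lattices of closed sets presented by functional dependencies, it is PSPACE-complete to decide whether, in every model of the axioms, the marginal on the zero can be computed within domains of at most $k$ variables. Hardness holds for five potentials and $k=4$, even with division. For four potentials, or a fixed number of potentials on a modular lattice, the question can be decided in polynomial time.

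We also prove an unconditional lower bound. Certain problems with five potentials and $O(m)$ variables can be solved within domains of four variables, yet deriving any such solution by the rewriting rules of Shafer's unlabelled axioms takes at least $2^{m-1}-1$ steps.

## 1. Introduction

The axioms of Shenoy and Shafer (1990) justify computing a marginal of a product by working within the domains of a hypertree cover. When every set of variables is a domain, the limits of this method are well understood:

—finding a cover with the smallest domains is the treewidth problem, which is NP-complete, and polynomial for each fixed domain size (Arnborg, Corneil, and Proskurowski 1987);

—for Boolean conjunctive queries, the usual rewriting rules achieve exactly the domain size of the best cover (Chen and Mengel 2024);

—for quantified conjunctive queries without repeated relations, logical equivalence achieves no more than rewriting, and finding the optimum is polynomially equivalent to computing treewidth (Chen, Mogavero, and Thompson 2026).

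Width minimization is undecidable for the much richer language of positive first-order logic (Bova and Chen 2014). Here we keep the language of combination and marginalization, and vary only the lattice.

Shafer (1991) stated his axioms for an arbitrary lattice, and in his Section 3.5.2 he asked what the non-modular case contributes computationally. Kohlas (2017) extended local computation to still more general domains. He observed that hypertrees, join trees, and Markov trees then cease to be equivalent, and he posed the problem of finding suitable trees. I know of no earlier lower bound in this setting beyond the NP-hardness inherited from treewidth.

This paper shows that non-modular lattices change the problem drastically. We use lattices of sets closed under functional dependencies, which are familiar in database theory (Abo Khamis, Ngo, and Suciu 2016). Their operations are cheap, as Shafer's computational theory requires. The *width* of a problem is the least $k$ such that, in every model of the axioms, the marginal on the zero can be computed within domains of at most $k$ variables. With the dependencies given as input, we prove three things.

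1. Deciding whether the width is at most $k$ is PSPACE-complete. Even for five potentials, each on at most two variables, it is PSPACE-hard to distinguish width at most four from width greater than half the number of variables. Hardness persists if we consider only models with unrestricted division, or only idempotent models (Theorem 5.5).
2. The number five is best possible, and non-modularity is essential to it. The width can be found in polynomial time for four potentials, and for any fixed number of potentials if the lattice is modular (Lemmas 4.2 and 4.3).
3. The shortest derivation of a local computation, by the rewriting rules of Section 3.2, can be exponentially long, although the computation itself has constant size (Theorem 5.7).

The idea is to rebracket a product repeatedly. Going once around the associativity pentagon (Mac Lane 1963) restores the bracketing, but it need not restore the domains to which the partial products have been marginalized. We build a lattice in which these domains hold the state of a reversible machine, and each circuit of the pentagon advances the machine one step.

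**Outline of the Paper.** Chapter 2 collects preliminaries. Chapter 3 translates local computation into rewriting, by standard algebraic methods. Chapter 4 gives a tool for lower bounds and settles the easy cases. Chapter 5 contains the construction, which is the main contribution.

**Topics Not Discussed.** Our lower bounds concern what the axioms permit. They are not bounds on algorithms for probability tables or any other one calculus, and the dependencies serve only to present the lattice. We do not treat lattices given by a list of all their elements, or Shafer's extension and reduction relations.

## 2. Mathematical Preliminaries

This chapter fixes our vocabulary for lattices and trees, and recalls the problem from which we reduce.

### 2.1. Lattices of Closed Sets

Let $\Xi$ be a finite set of variables. A *dependency* is a pair $Y\Rightarrow Y'$ of subsets of $\Xi$, with $Y$ non-empty. Given a list of dependencies, a set is *closed* if it contains $Y'$ whenever it contains $Y$.

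The closed sets form a lattice with zero $\varnothing$, and we call them *domains*. The meet is intersection, and the join is the closure of the union. Both can be computed in polynomial time.

### 2.2. Schemes, Splits, and Lines

Let $I$ be a finite set with at least three elements. A *scheme* is a tree whose leaves are the elements of $I$ and whose other nodes have degree three. Each edge divides $I$ into two parts, and we call this unordered division a *split*. The split separating $i$ from the rest is written $i$. The three splits at an inner node form a *line*.

A bracketed product of factors indexed by $I$ determines a scheme: take its parse tree and suppress the root.

### 2.3. Orbits of Permutations

The following fact is a form of the theorem of Lange, McKenzie, and Tapp (2000); see also Eppstein (2021). We recall their argument.

**Lemma 2.1.** Given Boolean circuits for a permutation $f$ of $\{0,1\}^m$ and for its inverse, and strings $c$ and $c'$, it is PSPACE-hard to decide whether $c'$ lies in the orbit of $c$.

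*Proof:* Take a deterministic polynomial-space machine and an input. We may assume that there is just one accepting configuration, that it has a predecessor and no successor, and that the initial configuration has a successor other than itself. Join each configuration to its successor by an undirected edge, ignoring loops and repetitions. The component of the accepting configuration is a tree, consisting of the configurations that lead to acceptance.

For an oriented edge $(a,b)$, put $f(a,b)=(b,a')$, where $a'$ follows $a$ in the cyclic lexicographic order of the neighbors of $b$. Let $f$ fix all other strings. Then $f$ and $f^{-1}$ are computable in polynomial time. They preserve components, and the oriented edges of a tree component form one orbit. Take $c$ and $c'$ to be oriented edges leaving the initial and the accepting configuration. ∎

## 3. Local Computation

We first define local computation generously, so that the lower bounds apply to a wide class of procedures. We then show that the definition amounts to the existence of a certain expression.

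### 3.1. Axioms

A *model* on a lattice is a commutative semigroup of *potentials*, with operation $\otimes$. Each potential $\varphi$ has a domain $d(\varphi)$ and a marginal $\varphi^{\downarrow x}$ on every $x\le d(\varphi)$. The potentials on $x$ have an identity $\iota_x$. We require Shafer's four basic axioms.

**Axiom A1.** $d(\varphi\otimes\psi)=d(\varphi)\vee d(\psi)$.

**Axiom A2.** $\iota_x\otimes\iota_y=\iota_y$ for $x\le y$.

**Axiom M1.** $(\varphi^{\downarrow y})^{\downarrow x}=\varphi^{\downarrow x}$ for $x\le y\le d(\varphi)$.

**Axiom M2.** $(\varphi\otimes\psi)^{\downarrow d(\varphi)}=\varphi\otimes\psi^{\downarrow d(\varphi)\wedge d(\psi)}$.

A model is *stable* if $\iota_y^{\downarrow x}=\iota_x$ for $x\le y$ (Shafer's Axiom M3). A *group model* is a stable model in which the potentials on each domain form a group. An *idempotent model* is a stable model in which $\varphi\otimes\varphi^{\downarrow x}=\varphi$ always holds, as in the information algebras of Kohlas (2003). Both kinds have continuers (Shafer's Axiom T).

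A *problem* consists of a lattice and domains $h_i$, $i\in I$, where $|I|=n$. Its *inputs* are potentials $\varphi_i$ on the $h_i$, and its *target* is $(\bigotimes_i\varphi_i)^{\downarrow\varnothing}$. Certain domains are designated *feasible*. They include the $h_i$, and they are closed under passing to subdomains.

The *local closure* of the inputs is the smallest set that contains the inputs and the identities on feasible domains, and is closed under

—marginalization,

—combination, when the product has a feasible domain, and

—division: if $\alpha$ and $\beta$ are in the set, so is every $\chi$ with $\chi\otimes\alpha=\beta$.

The problem is *locally solvable* if the target lies in the local closure for all inputs in all models. The sequence of operations may have any length, may reuse potentials, and may depend on the model and the inputs. The *width* is the least $k\ge\max_i|h_i|$ for which the problem is locally solvable when the feasible domains are those with at most $k$ variables.

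We obtain models from Shafer's Lemma 4.3, in the following form.

**Lemma 3.1.** Suppose a commutative monoid has an operator $E_y$ for each domain $y$, with
$$E_y1=1,\qquad E_yE_z=E_{y\wedge z},\qquad E_y\big((E_ya)\,b\big)=(E_ya)(E_yb).$$
Then the pairs $(a,x)$ with $E_xa=a$ form a stable model, where $d(a,x)=x$, $(a,x)\otimes(b,y)=(ab,x\vee y)$, and $(a,x)^{\downarrow y}=(E_ya,y)$.

*Proof:* If $E_xa=a$ and $E_yb=b$, then $E_{x\vee y}$ fixes $a$ and $b$, and hence $ab$. Also $E_x(ab)=a\,E_xb=a\,E_{x\wedge y}b$, which is M2. The rest is immediate, with $\iota_x=(1,x)$. ∎

### 3.2. Expressions

We define *expressions*, with their index sets and domains, recursively.

—The symbol $p_i$ has index set $\{i\}$ and domain $h_i$.

—If $s$ and $t$ have disjoint index sets, then $st$ has their union as its index set, and $d(st)=d(s)\vee d(t)$.

—For any domain $y$, the expression $E_ys$ has the index set of $s$, and $d(E_ys)=y\wedge d(s)$.

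Products may be reordered and rebracketed freely. An expression is *feasible* if all its subexpressions have feasible domains. The *goal* is $g=E_\varnothing(\prod_ip_i)$.

We write $s\sim t$ if $t$ can be derived from $s$ by the following rules, applied in either direction to subexpressions.

**Rule 1.** $E_yE_zs=E_{y\wedge z}s$.

**Rule 2.** $E_y\big((E_ys)\,t\big)=(E_ys)(E_yt)$.

**Rule 3.** $E_{h_i}p_i=p_i$.

The first two are Shafer's unlabelled Axioms P\*1 and P\*2. A derivation may pass through expressions that are not feasible.

**Lemma 3.2.**

(i) If $d(s)\le y$, then $E_ys\sim s$.

(ii) If $d(s)\wedge d(t)\le y$, then $E_\varnothing(st)\sim E_\varnothing(s\,E_yt)$.

(iii) $E_\varnothing((E_ys)\,t)\sim E_\varnothing(s\,E_yt)$.

*Proof:* (i) Use induction on $s$. Rules 1 and 3 handle $p_i$. If $s=E_zr$, then $r\sim E_{d(r)}r$, so $s$ and $E_ys$ are both equivalent to $E_{z\wedge d(r)}r$. If $s=rr'$, then $E_y(rr')\sim E_y((E_yr)r')\sim(E_yr)(E_yr')\sim rr'$.

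(ii) Put $x=d(s)$. By (i) and Rules 1 and 2,
$$E_\varnothing(st)\sim E_\varnothing E_x((E_xs)t)\sim E_\varnothing(s\,E_xt).$$
The same holds with $E_yt$ in place of $t$. Both $E_xt$ and $E_xE_yt$ are equivalent to $E_{x\wedge d(t)}t$.

(iii) By (ii), both sides are equivalent to $E_\varnothing((E_ys)(E_yt))$. ∎

### 3.3. Computational Theory

We evaluate an expression in a model by reading $p_i$ as $\varphi_i$, products as combinations, and $E_y\varphi$ as $\varphi^{\downarrow y\wedge d(\varphi)}$.

**Lemma 3.3.** If $g\sim t$, then in every model the value of $t$ has the target as its marginal on $\varnothing$. If $t$ is feasible, the problem is therefore locally solvable.

*Proof:* Put $\langle\varphi,\psi\rangle=(\varphi\otimes\psi)^{\downarrow\varnothing}$ and $w=d(\varphi)\wedge d(\psi)$. Axiom M1 and two applications of M2 give $\langle\varphi,\psi\rangle=\langle\varphi^{\downarrow w},\psi^{\downarrow w}\rangle$. Hence
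$$\langle E_y\varphi,\psi\rangle=\langle\varphi^{\downarrow w\wedge y},\psi^{\downarrow w\wedge y}\rangle=\langle\varphi,E_y\psi\rangle,\tag{3.1}$$
and these equal $\langle\varphi,\psi\rangle$ when $w\le y$.

Write $\varphi\approx\varphi'$ if $\langle\varphi,\psi\rangle=\langle\varphi',\psi\rangle$ for all $\psi$. Combination preserves this relation, and by (3.1) so does each $E_y$. Rule 1 holds by M1, and Rule 3 holds up to $\approx$ by (3.1). So does Rule 2, since for $d(\alpha)\le y$,
$$\langle E_y(\alpha\otimes\beta),\psi\rangle=\langle\beta,\alpha\otimes E_y\psi\rangle=\langle E_y\beta,\alpha\otimes E_y\psi\rangle=\langle\alpha\otimes E_y\beta,\psi\rangle .$$
Thus the values of $g$ and $t$ are related by $\approx$. Take $\psi=\iota_\varnothing$, which is neutral by A2. ∎

The converse adapts Strassen's (1973) elimination of division by power series.

**Lemma 3.4.** If the target lies in the local closure for all inputs in all group models, then $g$ is equivalent to a feasible expression.

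*Proof:* Form the real vector space whose basis consists of $1$ and the equivalence classes $[s]$. Put $[s][t]=[st]$ if the index sets are disjoint, and $[s][t]=0$ otherwise. This gives a commutative algebra with unit $1$. The linear operators defined by $E_y1=1$ and $E_y[s]=[E_ys]$ satisfy the equations of Lemma 3.1.

Apply that lemma to the monoid of elements whose coefficient at $1$ is one. Each such element $a$ has the inverse $\sum_{j=0}^n(1-a)^j$, a polynomial in $a$. We therefore obtain a group model. Take the inputs $(1+[p_i],h_i)$.

For feasible $y$, let $W_y$ be the span of $1$ and the classes of feasible expressions with domain at most $y$. It is a subalgebra, it increases with $y$, and $E_xW_y\subseteq W_x$ for $x\le y$.

Every $(a,y)$ in the local closure has $a\in W_y$. Only division needs comment. If $(q,w)\otimes(a,x)=(b,y)$, then $w,x\le y$ and $q=ba^{-1}\in W_y$. Hence $q=E_wq\in W_w$.

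The target is $E_\varnothing\prod_i(1+[p_i])$, whose coefficient at $[g]$ is one. It can lie in $W_\varnothing$ only if $[g]$ contains a feasible expression. ∎

For idempotent models we need one more kind of step. A *deletion* replaces a subexpression $E_yr$ by $r$.

**Lemma 3.5.** If the target lies in the local closure for all inputs in all idempotent models, then a feasible expression can be reached from $g$ by rules and deletions.

*Proof:* Write $s\sqsubseteq t$ if $t$ can be reached from $s$ in this way. Products and operators respect this preorder, and $E_ys\sqsubseteq s$. Consider the sets of expressions that are closed downward and closed under all defined products. For two such sets, define

—$\Sigma\Sigma'$ as the downward closure of all $s$, $t$, and $st$ with $s\in\Sigma$ and $t\in\Sigma'$;

—$E_y\Sigma$ as the downward closure of all $E_ys$ with $s\in\Sigma$.

Both are again closed under products, the second by Rule 2. The first is the least such set containing $\Sigma$ and $\Sigma'$, so we have a commutative monoid with the empty set as identity. Rules 1 and 2 give the equations of Lemma 3.1. Since $E_y\Sigma\subseteq\Sigma$, the resulting model is idempotent. Take the downward closures of the $p_i$, labelled $h_i$, as inputs.

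For feasible $y$, let $W_y$ be the downward closure of the feasible expressions with domain at most $y$. It belongs to the monoid, it increases with $y$, and $E_xW_y\subseteq W_x$ for $x\le y$. Every $(\Sigma,y)$ in the local closure has $\Sigma\subseteq W_y$. For division, note that $(\Gamma,w)\otimes(\Sigma,x)=(\Sigma',y)$ implies $\Gamma\subseteq\Sigma'$, so $\Gamma=E_w\Gamma\subseteq E_wW_y\subseteq W_w$. The target contains $g$, and hence $g\in W_\varnothing$. ∎

**Lemma 3.6.** Given the dependencies, the $h_i$, and $k$, we can decide in polynomial space whether the width is at most $k$.

*Proof:* By Lemmas 3.3 and 3.4, we must decide whether $g$ is equivalent to a feasible expression. Merging consecutive operators by Rule 1 preserves feasibility and leaves at most $2n-1$ operators.

In any step of a derivation, we can first merge all runs of operators apart from the operators displayed in the rule, of which there are at most two on either side. So the merged forms of the two expressions are connected through expressions with at most $2n+1$ operators. These have polynomial size. We can search them nondeterministically and apply Savitch's (1970) theorem that NPSPACE = PSPACE. ∎

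## 4. Balanced Assignments

To show that the goal cannot be made feasible, we attach to each split a domain that every marginalization across that split must retain. We allow these domains to change as the scheme changes. The method resembles the use of locally consistent assignments in pebble games (Kolaitis and Vardi 2000).

### 4.1. A Lower Bound

An *assignment* $\lambda$ on a scheme gives a domain to each of its splits. A triple of domains is *balanced* if each is below the join of the other two. An assignment is *balanced* if $\lambda(i)\le h_i$ for every $i$ and its triple on each line is balanced. It is *feasible* if its triple on each line has a feasible join.

We say that $\lambda'$ *follows* $\lambda$ if $\lambda'\le\lambda$ on the splits common to their two schemes.

**Lemma 4.1.** Let $\mathcal A_0,\dots,\mathcal A_{\ell+1}$ be sets of balanced assignments, with $\mathcal A_0$ non-empty. Suppose that for each $j\le\ell$, each $\lambda\in\mathcal A_j$, and each scheme, some member of $\mathcal A_{j+1}$ on that scheme follows $\lambda$. If a feasible expression can be reached from $g$ in $\ell$ steps, each a rule or a deletion, then $\mathcal A_{\ell+1}$ contains a feasible assignment.

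*Proof:* Call a subexpression $r$ *proper* if its index set is not $I$, and write $\sigma(r)$ for the split it then determines. Say that $\lambda$ *fits* an expression if, for every proper subexpression $E_yr$, the domain $\lambda(\sigma(r))$ is defined and is at most $y$. Every assignment fits $g$. We show that some member of $\mathcal A_j$ fits the expression reached after $j$ steps.

A step changes only operators, so the expressions before and after it can be bracketed to have the same scheme. Given $\lambda\in\mathcal A_j$ fitting the first, choose $\lambda'\in\mathcal A_{j+1}$ on this scheme following $\lambda$. Then $\lambda'$ also fits the first expression.

It fits the second as well. A deletion only removes a condition. Rule 1 exchanges the bounds $y$ and $z$ for $y\wedge z$. The condition involved in Rule 3 always holds. The two sides of Rule 2 impose, respectively,
$$\lambda'(\sigma(s))\vee\lambda'(\sigma(st))\le y\qquad\text{and}\qquad\lambda'(\sigma(s))\vee\lambda'(\sigma(t))\le y,$$
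and these are equivalent by balance. If $st$ is not proper, then $\sigma(s)=\sigma(t)$, and each side imposes just $\lambda'(\sigma(s))\le y$.

Finally, choose $\lambda\in\mathcal A_{\ell+1}$ that fits the last expression and lies on the scheme of one of its bracketings. By induction, $\lambda(\sigma(r))\le d(r)$ for each proper subexpression $r$: use balance for symbols and products, and fit for operators. Each line consists of $\sigma(r)$, $\sigma(r')$, and $\sigma(rr')$ for a proper product $rr'$. The join of $\lambda$ on that line is at most $d(rr')$, which is feasible. ∎

The hypothesis holds for every $\ell$ if a single function on all splits restricts to a balanced assignment on each scheme. This simple case suffices for the next section.

### 4.2. Two Tractable Cases

**Lemma 4.2.** For at most four potentials, the width can be computed in polynomial time.

*Proof:* Extra inputs on $\varnothing$ do not affect the width, by M2, so suppose $n=4$. We maintain feasible expressions $q_i$, with domains $x_i\le h_i$, such that $g\sim E_\varnothing(q_1q_2q_3q_4)$. Initially $q_i=p_i$.

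For an ordering $i,j,k,l$ of the indices, put $e=(x_i\vee x_j)\wedge(x_k\vee x_l)$ and $v=x_j\vee e$. Three uses of Lemma 3.2(ii) give
$$g\sim E_\varnothing\big(q_iq_jE_e(q_kq_l)\big)\sim E_\varnothing\big((E_vq_i)q_jE_e(q_kq_l)\big)\sim E_\varnothing\big((E_vq_i)q_jq_kq_l\big).$$
If $x_i\not\le v$, replace $q_i$ by $E_vq_i$. This removes a variable from $x_i$, so there are at most $4|\Xi|$ replacements.

When none is possible, assign $x_i$ to the split $i$, and the corresponding $e$ to each split into two pairs. This is balanced on all three schemes. By Lemmas 3.4 and 4.1, local solvability requires a pairing with $x_i\vee x_j$ and $x_k\vee x_l$ both feasible. Conversely, for such a pairing $E_\varnothing(E_e(q_iq_j)E_e(q_kq_l))$ is feasible and equivalent to $g$. ∎

**Lemma 4.3.** For a fixed number of potentials on a modular lattice, the width can be computed in polynomial time.

*Proof:* We may assume $n\ge3$. To the split $\{A,B\}$ assign $\lambda=(\bigvee_{i\in A}h_i)\wedge(\bigvee_{i\in B}h_i)$. If $a,b,c$ are the joins over the three parts of $I$ at an inner node, two uses of the modular law give
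$$(a\wedge(b\vee c))\vee(b\wedge(a\vee c))=(a\vee b)\wedge(b\vee c)\wedge(a\vee c)\ \ge\ c\wedge(a\vee b).$$
So $\lambda$ is balanced on every scheme, and local solvability requires it to be feasible on one of them.

Conversely, given such a scheme, bracket the product accordingly. Working inward from the leaves, apply $E_{\lambda(\sigma(r))}$ to each proper partial product $r$, including the single factors. Lemma 3.2(ii) justifies each insertion, and the result is feasible. It therefore suffices to try all schemes. ∎

## 5. Five Potentials

We now turn an instance $(f,c,c')$ of Lemma 2.1 into a problem with $I=\{0,1,2,3,4\}$. The domain $h_4$ has a variable that makes combination very expensive. The axioms allow us to eliminate this variable in advance exactly when $c'$ lies in the orbit of $c$.

Section 5.1 defines the lattice. Sections 5.2 and 5.3 prove the two directions, and Section 5.4 draws the conclusions.

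### 5.1. The Lattice

There are fifteen splits, which we name by their smaller sides: five *singles* $i$ and ten *pairs* $ij$. A scheme contains all the singles and two disjoint pairs $ij$ and $kl$. If $r$ is the remaining index, its lines are
$$\{i,j,ij\},\qquad\{k,l,kl\},\qquad\{ij,kl,r\}.$$
There are twenty-five lines in all, and two of them share at most one split.

The *pentagon splits* are
$$u_0=01,\quad u_1=23,\quad u_2=04,\quad u_3=12,\quad u_4=34,$$
with subscripts read modulo five. Two of them are disjoint exactly when they are consecutive. Put $f_4=f$, and let $f_0,\dots,f_3$ be the identity.

#### 5.1.1. Variables

Each split $\sigma$ has its own set $X_\sigma$ of variables, made up as follows.

—Every split has a *marker* $w_\sigma$.

—The splits $24$, $14$, and $4$ each have a *flag* $z_\sigma$.

—Each pentagon split $u$ has *literals* $(u,j,b)$, for $1\le j\le m$ and $b\in\{0,1\}$.

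We encode a string $a$ at a pentagon split $u$ by
$$[u,a]=\{w_u\}\cup\{(u,j,a_j):1\le j\le m\}.$$
There are also gate variables, described below, and a further set $Z$ of $N\ge5$ variables. The input domains are $h_i=X_i$. Thus $h_4=\{w_4,z_4\}$, and the other four have one variable each.

#### 5.1.2. Dependencies

On every line, any two of the markers imply the third. Each line also has the dependencies listed below. *All of these have the three markers of the line as additional premises.*

1. *The start line* $\{03,24,1\}$ has no further dependencies.

2. *The relay line* $\{1,4,14\}$ has $z_4\Rightarrow z_{14}$ and $z_{14}\Rightarrow z_4$.

3. *The two test lines* $\{u,\sigma,i\}$ are $\{01,24,3\}$, with test string $e=c$, and $\{23,14,0\}$, with test string $e=c'$. The markers alone imply $[u,e]$. Each literal at $u$ outside $[u,e]$ implies $z_\sigma$, and $z_\sigma$ implies $X_u$.

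4. *The five pentagon lines* are those of the form $\{u_\nu,u_{\nu+1},i\}$. The markers alone imply $X_i$. We also simulate a circuit for $f_\nu$, with fan-in at most two, by the usual double-rail encoding. Each gate has two variables, one for each bit. For each setting of its inputs, the corresponding variables imply the variable for its value. The circuit's input variables are the literals at $u_\nu$, and its output variables imply the corresponding literals at $u_{\nu+1}$. A circuit for $f_\nu^{-1}$, with separate gates, is simulated in the opposite direction.

5. The other sixteen lines are *ordinary*. On these, the markers alone imply all the variables of the three splits.

Finally, we add $\{w_4,z_4,w_\sigma\}\Rightarrow Z$ for every split $\sigma\ne4$.

This list can be written in time polynomial in $N$ and the size of the instance. Every premise contains at least two markers, so every subset of an $X_\sigma$ is closed.

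Suppose we close a set of variables belonging to the splits of one line. No dependency of another line can apply, since it would need two markers of that other line. Therefore:

> (∗) The closure contains only variables of the three splits, gate variables of that line, and possibly $Z$. It meets $Z$ only if the split $4$ is on the line.

#### 5.1.3. Triples on a Line

A *value* at $\sigma$ is a subset of $X_\sigma$ containing $w_\sigma$. A triple of values on a line is *exact* if, for each of its splits $\sigma$, the join of the other two values meets $X_\sigma$ precisely in the value at $\sigma$. Exact triples are balanced.

**Lemma 5.1.**

(i) On an ordinary line, every triple of values is balanced.

(ii) On the start and relay lines, the three markers form an exact triple. On the relay line, so does $(X_1,X_4,X_{14})$.

(iii) On a test line, $([u,e],\{w_\sigma\},X_i)$ is exact. For $a\ne e$, the triple $([u,a],X_\sigma,X_i)$ is balanced.

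(iv) On a pentagon line, $([u_\nu,a],[u_{\nu+1},f_\nu(a)],X_i)$ is exact for every string $a$.

*Proof:* Any two values yield all three markers. Statements (i) and (ii) follow at once.

In (iii) we have $X_i=\{w_i\}$. Any two members of the first triple have the closure $[u,e]\cup\{w_\sigma,w_i\}$. Any two members of the second contain either the flag or a literal outside $[u,e]$, so they generate all the variables of the line.

In (iv), either encoding together with the markers generates $X_i$, the correct value of each gate in one circuit, and then the other encoding. The opposite circuit generates its own correct gate values and returns the first encoding. No other literal arises. ∎

### 5.2. Going Around the Pentagon

For a value $y$ at a pair $ij$, with remaining indices $k,l,r$, put
$$g(ij,y)=E_\varnothing\big(E_y(p_ip_j)\,p_kp_lp_r\big).$$
The next lemma copies a value across a line and then erases the original, in the manner of Bennett (1973).

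**Lemma 5.2.** If $(y,y',h_r)$ is exact on the line $\{ij,kl,r\}$, then $g(ij,y)\sim g(kl,y')$.

*Proof:* The domain of $E_y(p_ip_j)\,p_r$ is at most $y\vee h_r$, and the domain of $p_kp_l$ is $h_k\vee h_l$. By (∗), these two joins can share only variables of $X_{kl}\cup Z$. The first meets $Z$ only if $r=4$, and the second only if $4\in\{k,l\}$. Their intersection therefore lies in $(y\vee h_r)\cap X_{kl}=y'$. By Lemma 3.2(ii),
$$g(ij,y)\sim E_\varnothing\big(E_y(p_ip_j)\,p_r\,E_{y'}(p_kp_l)\big).$$
By symmetry, $g(kl,y')$ is equivalent to the same expression. ∎

**Lemma 5.3.** If $c'$ lies in the orbit of $c$, then $g$ is equivalent to
$$E_\varnothing\Big(E_{\{w_{14}\}}\big(p_1\,E_{\{w_4\}}p_4\big)\;p_3\;E_{\{w_{02}\}}(p_0p_2)\Big),\tag{5.1}$$
and the width is at most four.

*Proof:* We have $h_0\vee h_3=\{w_0,w_3,w_{03}\}$. If a line contains two of the splits $1,2,4,12,14,24,03$, its third split is also among them. Hence $h_1\vee h_2\vee h_4$ contains neither $w_0$ nor $w_3$, and Lemma 3.2(ii) gives $g\sim g(03,\{w_{03}\})$.

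Lemma 5.2, on the start line and then the first test line, gives
$$g\sim g(24,\{w_{24}\})\sim g(u_0,[u_0,c]).$$
Five applications on the pentagon lines turn $g(u_0,[u_0,a])$ into $g(u_0,[u_0,f(a)])$. Repeat this until the string is $c'$, and pass to $u_1=23$. The second test line then gives $g\sim g(14,y)$, where $y=\{w_{14}\}$.

By Lemma 3.2(iii), $g\sim E_\varnothing(p_4\,p_1\,E_y(p_0p_2p_3))$. On the relay line, $h_1\vee y=\{w_1,w_4,w_{14}\}$, which meets $h_4$ in $\{w_4\}$. So Lemma 3.2(ii) lets us replace $p_4$ by $q=E_{\{w_4\}}p_4$. Moving $E_y$ back, we get
$$g\sim E_\varnothing\big(E_y(p_1q)\,p_3\,p_0p_2\big).$$

The lines $\{14,02,3\}$ and $\{0,2,02\}$ are ordinary, so
$$y\vee h_3=\{w_{14},z_{14},w_3,w_{02}\},\qquad h_0\vee h_2=\{w_0,w_2,w_{02}\}.$$
These meet in $\{w_{02}\}$, and one more use of Lemma 3.2(ii) gives (5.1).

In (5.1), the products $p_1q$ and $p_0p_2$ have three variables each, and the outer product has four. Lemma 3.3 completes the proof. ∎

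### 5.3. Why There Is No Shortcut

A derivation may leave the pentagon, restart it, or use domains unrelated to our encodings. Lemma 4.1 deals with all these possibilities together.

**Lemma 5.4.** Suppose $c'\ne f^j(c)$ whenever $|j|\le\ell+1$. Then every expression reached from $g$ in $\ell$ steps, each a rule or a deletion, has a subexpression whose domain contains $Z$.

*Proof:* Call a domain feasible if it does not contain $Z$. A *state* is an assignment on a scheme of the following form.

(a) Each pentagon split $u_\nu$ in the scheme receives an encoding $[u_\nu,a_\nu]$. If $u_\nu$ and $u_{\nu+1}$ are both present, then $a_{\nu+1}=f_\nu(a_\nu)$.

(b) The split $24$, if present, receives $\{w_{24}\}$, unless the other pair is $01$ and its string differs from $c$. In that case $24$ receives $X_{24}$.

(c) Every other split $\sigma$ receives $X_\sigma$.

A scheme without pentagon splits has exactly one state. On any other scheme, a choice of string at one pentagon split determines exactly one state. Let $\mathcal A_\rho$ consist of the states whose strings all have the form $f^j(c)$ with $|j|\le\rho$. The state on the scheme with pairs $03$ and $24$ belongs to $\mathcal A_0$.

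*The states in $\mathcal A_{\ell+1}$ are balanced.* We check each kind of line against Lemma 5.1.

—Ordinary lines impose no restriction, and pentagon lines are covered by (a).

—If the start line is present, the pairs are $03$ and $24$, so its values are the three markers.

—On the first test line, (b) gives one of the two triples of Lemma 5.1(iii).

—On the second test line, the string differs from $c'$ by hypothesis, and $14$ receives $X_{14}$.

—The relay line receives $(X_1,X_4,X_{14})$.

*Each $\lambda\in\mathcal A_\rho$ is followed, on any scheme, by a member of $\mathcal A_{\rho+1}$.* If the old and new schemes share a pentagon split, keep its string. The resulting state agrees with $\lambda$ on all common splits, since two schemes sharing both pairs are equal. Any new string is obtained by at most one application of $f$ or $f^{-1}$.

If they share no pentagon split, put the string $c$ on one pentagon split of the new scheme, if it has any. The resulting state is in $\mathcal A_1$. The only pentagon split disjoint from $24$ is $01$, so $24$, if present, receives its least value $\{w_{24}\}$. All other common splits keep their values by (c).

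*No state is feasible.* The line through the split $4$ carries $\{w_4,z_4\}$ and another marker, so its join contains $Z$.

By Lemma 4.1, no feasible expression can be reached in $\ell$ steps. ∎

### 5.4. Conclusion

**Theorem 5.5.** Given dependencies on a set $\Xi$, closed sets $h_i$, and an integer $k$, it is PSPACE-complete to decide whether the width is at most $k$.

Even for five domains, each with at most two variables, it is PSPACE-hard to distinguish the following two cases.

(i) The computation (5.1), which uses domains of at most four variables, gives the target in every model.

(ii) With the domains of at most $|\Xi|/2$ variables feasible, there are inputs in a group model, and also inputs in an idempotent model, whose local closure does not contain the target.

*Proof:* Membership is Lemma 3.6. For hardness, apply the construction to an instance of Lemma 2.1, taking $N$ to be one more than the number of variables outside $Z$. Then $N>|\Xi|/2$.

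If $c'$ lies in the orbit of $c$, Lemmas 5.3 and 3.3 give (i). Otherwise Lemma 5.4 applies for every $\ell$, so no feasible expression can be reached from $g$ by rules and deletions. Lemmas 3.4 and 3.5 then give (ii). ∎

**Corollary 5.6.** Unless NP = PSPACE, local solvability on lattices presented by dependencies cannot be characterized by the existence of a cover, a tree, or any other certificate of polynomial size that can be checked in polynomial time. This holds even for five potentials and feasible domains of at most four variables.

*Proof:* Such a characterization would put the hard problem of Theorem 5.5 in NP. ∎

A hypertree cover with a construction ordering is a certificate of this kind, since there are only polynomially many domains of at most four variables. The corollary thus limits every refinement of Shafer's condition that remains efficiently verifiable. The next bound needs no assumption about complexity classes.

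**Theorem 5.7.** For each $m\ge2$ there is a problem with five potentials, $O(m)$ variables, and $O(m)$ dependencies, with the following properties. Its width is at most four. Every derivation by Rules 1–3 from $g$ to an expression whose subexpressions have at most four variables in their domains takes at least $2^{m-1}-1$ steps.

*Proof:* Let $f$ add one modulo $2^m$, and take $c=0$, $c'=2^{m-1}$, and $N=5$. Both $f$ and $f^{-1}$ have circuits of size $O(m)$. Lemma 5.3 bounds the width. Since $c'\ne f^j(c)$ for $|j|<2^{m-1}$, Lemma 5.4 excludes every derivation with $\ell+1<2^{m-1}$. ∎

This bound is optimal up to the constant in the exponent. For five potentials, the search in Lemma 3.6 ranges over $2^{O(|\Xi|)}$ expressions. So whenever a feasible expression can be derived, one can be derived in $2^{O(|\Xi|)}$ steps.
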